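# Stochastic Separation in a Cube from a Single Derivative: a Short Proof and a Case Study

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the $k$-element separation theorem of Tyukin, Gorban, Green and Prokhorov, with its original constants. The analysis is reduced to the sign of one derivative. This yields a scalar inequality of Delyon, which produces the required constants when applied to *uncentred* variables. No convexity argument, change of measure or Taylor remainder is used, and no concentration inequality is quoted. The same computation also gives better exponents, as we illustrate for the uniform distribution in a cube.

## 1. Introduction

An error of a trained AI system can be corrected cheaply if a hyperplane separates its feature vector from those of the correct decisions. Stochastic separation theorems say that in high dimension an explicit hyperplane is very likely to do so.

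Gorban and Tyukin [2] proved such a theorem for product distributions, and [3] treats the separation of $k$-tuples. The correcting ensembles of Tyukin, Gorban, Green and Prokhorov rest on the $k$-element separation theorem [1, Theorem 3], whose case $k=1$ is [1, Theorem 2]. Later work gives sharper bounds for Fisher separability [4] and more general separating functionals [5].

The proof in [1] is a union bound over estimates obtained from Hoeffding's inequality [6]. That citation contains all of the analysis. Indeed, the theorem implies a case of Hoeffding's inequality with its sharp constant (Appendix B). The shortest complete proof we know of therefore combines [1] with the change-of-measure proof of Hoeffding's lemma [7, Lemma 2.2].

Here the analysis is done by the inequality

$$e^{u-u^2/6}\le 1+u+u^2/3,\qquad u\in\mathbb R. \tag{1}$$

It is due to Delyon [8, Proposition 12], and Bercu and Touati [9, Lemma A.1] prove a generalization by differentiation, as we do below. These papers apply it to centred martingale increments. Our observation is that the variables should not be centred. For any variable in $[-1,1]$, whatever its mean, the coefficients in (1) add up to the sharp constant: $\frac16+\frac13=\frac12$. We have not seen (1) used in this way, although so elementary an observation may have been made before. The exponential Markov step is classical, and the centroid and union-bound steps are those of [1].

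Section 2 sets up the problem, Section 3 states the results, Section 4 works out an example, and Section 5 concludes. Appendix A contains the proofs, and Appendix B compares them with earlier arguments.

## Notation

- $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm on $\mathbb R^n$.
- $x_l$ is coordinate $l$ of $\boldsymbol x$. Sums over $l$ run from $1$ to $n$.
- $P$ and $E$ denote probability and expectation.

## 2. Problem Statement

Consider background points and points to be isolated,

$$\mathcal M=\{\boldsymbol x_1,\dots,\boldsymbol x_M\},\qquad \mathcal Y=\{\boldsymbol y_1,\dots,\boldsymbol y_k\}.$$

**Assumption 1.** Every point has the law of $(X_1,\dots,X_n)$, where the $X_l$ are independent and

$$|X_l|\le1,\qquad E[X_l]=0,\qquad E[X_l^2]=\sigma_l^2,\qquad R_0^2=\sum_l\sigma_l^2>0.$$

Each $\boldsymbol x_i$ is independent of $(\boldsymbol y_1,\dots,\boldsymbol y_k)$.

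This includes the setting of [1], where all $M+k$ points are i.i.d. Fix $0<\varepsilon<1$ and $\beta\in\mathbb R$ such that

$$\theta=\frac{1-\varepsilon+\beta(k-1)}{k}>0,$$

and put

$$\overline{\boldsymbol y}=\frac1k\sum_{j=1}^k\boldsymbol y_j,\qquad h_k(\boldsymbol x)=\frac{\langle\boldsymbol x,\overline{\boldsymbol y}\rangle}{R_0^2}-\theta .$$

The task is to bound from below the probability of the separation event

$$\mathrm{Sep}=\{h_k\ge0\text{ on }\mathcal Y\ \text{ and }\ h_k<0\text{ on }\mathcal M\}.$$

The correlation hypothesis of [1] is expressed by the event

$$C=\{\langle\boldsymbol y_i,\boldsymbol y_j\rangle\ge\beta R_0^2\ \text{ for all } i\ne j\}.$$

## 3. Main Results

### 3.1. Mathematical Preliminaries

We need one tail estimate. Its statement is Hoeffding's [6], and its proof is where the simplification lies.

**Lemma 1.** *Let $Z_1,\dots,Z_n$ be independent variables in $[-1,1]$ with arbitrary means, and let $S=\sum_l Z_l$. For every $t>0$,*

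$$P(S-E[S]\ge t)\le e^{-t^2/(2n)}.$$

### 3.2. Separation by the centroid functional

**Theorem 1 ($k$-element separation).** *Under Assumption 1,*

$$P(\mathrm{Sep})\ \ge\ P(C)-k\exp\left(-\frac{2R_0^4\varepsilon^2}{n}\right)-M\exp\left(-\frac{R_0^4(1-\varepsilon+\beta(k-1))^2}{2k^2n}\right). \tag{2}$$

Both statements are proved in Appendix A.

**Remark 1.** When the correlation hypothesis holds, $P(C)=1$ and (2) is exactly [1, Theorem 3]. For $k=1$ the hypothesis is empty, and (2) is [1, Theorem 2]. As in the proof in [1], probabilities refer to the sampling law and are not conditioned on $C$.

The hypothesis in [1] is written for distinct points rather than distinct indices. For i.i.d. points the two versions hold almost surely under the same conditions. Indeed, for $k\ge2$ either version forces $\beta\le0$, because $E\langle\boldsymbol y_1,\boldsymbol y_2\rangle=0$, and coincident points then satisfy the inequality too.

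Retaining one term that the proof discards gives a refinement, which is not needed for Theorem 1.

**Corollary 1.** *Suppose in addition that all $M+k$ points are independent, and put*

$$v_1=\frac13\sum_l\Bigl(1+2E[(1-2X_l^2)^2]\Bigr),\qquad v_2=\frac13\sum_l\Bigl(1+\frac{2\sigma_l^4}{k}\Bigr).$$

*Then $v_1,v_2\le n$, and*

$$P(\mathrm{Sep})\ge P(C)-k\exp\left(-\frac{2R_0^4\varepsilon^2}{v_1}\right)-M\exp\left(-\frac{R_0^4\theta^2}{2v_2}\right).$$

## 4. The Uniform Distribution in a Cube: a Case Study

Let $k=1$ and let the points be i.i.d. uniform in $[-1,1]^n$. Then $R_0^2=n/3$, and Theorem 1 reproduces the estimate of [1]:

$$1-P(\mathrm{Sep})\le e^{-\frac29n\varepsilon^2}+Me^{-\frac1{18}n(1-\varepsilon)^2}.$$

Since $E[X_l^4]=1/5$, we have $v_1=29n/45$ and $v_2=11n/27$. Corollary 1 gives

$$1-P(\mathrm{Sep})\le e^{-\frac{10}{29}n\varepsilon^2}+Me^{-\frac3{22}n(1-\varepsilon)^2}.$$

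Take $M=9999$ and $\varepsilon=0.2$, as in [1]. In dimension $n=400$ the two bounds are about $0.035$ and $0.004$. We do not claim that the improved exponents are optimal.

## 5. Conclusion

The $k$-element separation theorem follows from one derivative, the inequality $1+a\le e^a$, Markov's inequality and a union bound. The geometric part of the original argument was already short and is unchanged. The saving is in the concentration estimate, where an explicit majorant replaces the second-order analysis of a log-moment generating function.

## Appendix A. Proofs

### Proof of Lemma 1

We have

$$\frac{d}{du}\left[\Bigl(1+u+\frac{u^2}3\Bigr)e^{-u+u^2/6}\right]=\frac{u^3}{9}\,e^{-u+u^2/6}.$$

The bracket is therefore smallest at $u=0$, where it equals $1$. This proves (1).

Put $s=t/n$ and $u=sZ_l$ in (1). Using $Z_l^2\le1$ and then $1+a\le e^a$, we get

$$E[e^{sZ_l}]\le e^{s^2/6}\Bigl(1+sE[Z_l]+\frac{s^2}3\Bigr)\le e^{sE[Z_l]+s^2/2}. \tag{3}$$

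By Markov's inequality and independence,

$$P(S-E[S]\ge t)\le e^{-st-sE[S]}\prod_lE[e^{sZ_l}]\le e^{-st+ns^2/2}=e^{-t^2/(2n)}.\qquad\square$$

### Proof of Theorem 1

For $\boldsymbol y\in\mathcal Y$, take $Z_l=1-2y_l^2\in[-1,1]$. Then $S-E[S]=2(R_0^2-\|\boldsymbol y\|^2)$, and Lemma 1 with $t=2\varepsilon R_0^2$ gives

$$P\bigl(\|\boldsymbol y\|^2<(1-\varepsilon)R_0^2\bigr)\le e^{-2R_0^4\varepsilon^2/n}. \tag{4}$$

For $\boldsymbol x\in\mathcal M$, condition on $\mathcal Y$ and take $Z_l=x_l\overline y_l\in[-1,1]$. These variables are independent with mean zero. Lemma 1 with $t=\theta R_0^2$, averaged over $\mathcal Y$, gives

$$P\bigl(h_k(\boldsymbol x)\ge0\bigr)\le e^{-R_0^4\theta^2/(2n)}. \tag{5}$$

Suppose that $C$ occurs and none of the $k+M$ events in (4) and (5) does. Then $h_k<0$ on $\mathcal M$. Also $h_k\ge0$ on $\mathcal Y$, because

$$k\langle\boldsymbol y_j,\overline{\boldsymbol y}\rangle=\|\boldsymbol y_j\|^2+\sum_{i\ne j}\langle\boldsymbol y_i,\boldsymbol y_j\rangle\ge\bigl(1-\varepsilon+\beta(k-1)\bigr)R_0^2=k\theta R_0^2 .$$

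The union bound gives (2). $\square$

### Proof of Corollary 1

In (3), keep the term $s^2E[Z_l^2]/3$ instead of bounding it by $s^2/3$. This gives

$$E[e^{sZ_l}]\le\exp\Bigl(sE[Z_l]+\frac{s^2}{6}\bigl(1+2E[Z_l^2]\bigr)\Bigr)$$

for every $s$. Let $v=\frac13\sum_l(1+2E[Z_l^2])\le n$ and choose $s=t/v$. Lemma 1 then holds with $v$ in place of $n$.

In (4), $v=v_1$. In (5), independence of all the points makes the variables $x_l\overline y_l$ independent without conditioning. They have mean zero and second moments $\sigma_l^4/k$, so $v=v_2$. The rest of the proof of Theorem 1 is unchanged. $\square$

## Appendix B. Centred vs uncentred estimates

Nothing in this appendix is used in the proofs above. We first explain why a comparison of proofs has to include the concentration estimate.

**Lemma 2.** *The case $k=M=1$ of Theorem 1 implies the following. If $W_1,\dots,W_n\in[0,1]$ are independent, $\mu=\sum_lE[W_l]>0$ and $0<\varepsilon\le1/3$, then*

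$$p:=P\Bigl(\sum_lW_l<(1-\varepsilon)\mu\Bigr)\le e^{-2\varepsilon^2\mu^2/n}.$$

*Proof.* Attach independent fair signs to the numbers $\sqrt{W_l}$, and concatenate $r$ independent copies of the resulting vector. This gives a law as in Assumption 1, in dimension $rn$, with $R_0^2=r\mu$. If all $r$ blocks of $\boldsymbol y_1$ have squared norm below $(1-\varepsilon)\mu$, then $h_1(\boldsymbol y_1)<0$. Since $(1-\varepsilon)^2/2\ge2\varepsilon^2$, estimate (2) gives $p^r\le2e^{-2r\varepsilon^2\mu^2/n}$. Take $r$-th roots and let $r\to\infty$. $\square$

Thus any proof of the theorem must reach Hoeffding's constant for bounded variables with arbitrary means. The two standard routes to the bound $E[e^{sZ}]\le e^{sE[Z]+s^2/2}$ compare with ours as follows.

| Route | Function studied | Steps |
|---|---|---|
| Convexity [6] | $\log(1-q+qe^h)-qh$, for each $q\in[0,1]$ | Reduce to a two-point law, reparametrize, differentiate twice, bound the second derivative, apply Taylor's theorem |
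| Change of measure [7] | $\log E[e^{sZ}]$, for each law of $Z$ | Differentiate twice under the expectation, introduce the tilted law, identify and bound its variance, apply Taylor's theorem |
| Appendix A | One explicit function of $u$ | Differentiate once, take expectations, use $1+a\le e^a$ |

The familiar shortcuts do not reach the constant in (4).

- The bound $E[e^{sZ}]\le\cosh s$ for centred $Z\in[-1,1]$ suffices for (5). After centring, however, $1-2X_l^2$ is only known to be at most $2$ in absolute value, and the exponent in (4) loses a factor of $4$.
- Symmetrization doubles the variance, and so loses at least a factor of $2$ in the worst case.
- The bound $e^{-u}\le1-u+u^2/2$ for $u\ge0$ leads to the exponent $\varepsilon^2R_0^4/(2\sum_lE[X_l^4])$ of [10]. This is half of what is required when each $X_l^2$ is uniform on $\{0,1\}$.

Even (1) loses the constant if the variable is centred first. Let $Z\in\{-1,1\}$ have mean $m$, with $0<|m|<1$. The computation (3), applied to $Z-m$, gives $s^2$ the coefficient

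$$\frac{(1+|m|)^2}{6}+\frac{1-m^2}{3}=\frac12+\frac{|m|(2-|m|)}6>\frac12 .$$

Applied to $Z$ itself, it gives exactly $1/2$.
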